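# A sharp coupling condition for the proximal alternating direction method of multipliers on generic definable problems with Lipschitz nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal alternating direction method of multipliers for minimizing a block-separable function subject to $\Phi(x)=b$, where $\Phi$ is only Lipschitz, as in circuit placement. The data are Lipschitz and definable (for example, semialgebraic), and the blocks range over compact sets. We identify the condition on the coupling that the method needs. For two blocks, it says that the mixed second difference of $\Phi$ with increments $h,l$ is $o(\|h\|+\|l\|)$ at every point. Under this condition, for almost every linear term in the objective and right-hand side $b$, the iterates converge almost surely and linearly to a strict local minimizer. The method uses globally solved subproblems, large fixed penalty and proximal parameters, a small dual step, and small vanishing random shifts of the proximal centers. The starting point must be feasible, or less infeasible than every infeasible stationary point of the constraint violation. No Lipschitz Jacobian, smooth block or bound on the multipliers is assumed. Conversely, if the condition fails at one point and a slack block is allowed, then there is a problem with linear objective on which the method stalls at a non-KKT point for an open set of data.

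**Keywords** Alternating direction method of multipliers · Nonsmooth constraints · Nonconvex minimization · Local minimizer · Linear convergence · VLSI

## 1 Introduction

Global placement of a very large scale integrated (VLSI) circuit asks for cell positions that keep the wires short while spreading the cells over the bins of the chip. Let $x$ and $y$ collect the horizontal and vertical coordinates. The model considered by Peng, Chen and Zhu [18] is

$$\min\ \|Ax\|_1+\|Ay\|_1\quad\text{s.t.}\quad \sum_j P_{tj}(x)Q_{tj}(y)=b_t,\quad t=1,\dots,m,\tag{1.1}$$

where $P_{tj}$ and $Q_{tj}$ are piecewise linear. Both terms of the objective are nonsmooth. The constraints are nonsmooth and nonconvex, and they couple the two blocks.

We consider the more general problem

$$\min\ \sum_{i=1}^N\theta_i(x_i)-\langle v,x\rangle\quad\text{s.t.}\quad \Phi(x)=b,\quad x\in X=X_1\times\dots\times X_N\subset R^n,\tag{1.2}$$

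where $\theta_i$ and $\Phi:R^n\to R^m$, $m\ge1$, are locally Lipschitz. No convexity is required. The pair $(v,b)$ is treated as a parameter.

A proximal alternating direction method of multipliers (proximal ADMM) for two convex terms was proposed in [18], and its accumulation points were shown to satisfy the Karush–Kuhn–Tucker (KKT) conditions block by block. That result assumes bounded multipliers, and its line search presupposes square-summable constraint residuals. Its proof also uses Lipschitz continuity of the partial Jacobians of $\Phi$ (see (3.8) and (3.11) there), which fails for (1.1).

Later analyses treat linear constraints [22,24] or smooth nonlinear constraints [2,3,8,9,20], often with a distinguished block that enters linearly. Recently, Lin et al. [16] proved convergence with a fixed penalty for two nonsmooth prox-regular blocks with linear coupling, under a subtransversality condition. Liu et al. [17] derived multiplier bounds for a fixed-penalty method on smooth problems. These results concern first-order points. Avoidance of saddle points is known for ADMM-type iterations given by smooth maps [11,15], and for proximal and subgradient methods on generic weakly convex or Clarke regular semialgebraic problems [4,5].

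For nonsmooth $\Phi$ some restriction is needed, since alternating minimization can stall at a kink that couples the blocks [23]. The goal of this paper is to find the right restriction. Write $p[x_i]$ for the point $p$ with its $i$th block replaced by $x_i$, and put

$$I(p,x)=\Phi(x)-\Phi(p)-\sum_{i=1}^N\big(\Phi(p[x_i])-\Phi(p)\big).$$

We call $\Phi$ *first-order separable at $p$* if

$$I(p,x)=o(\|x-p\|)\quad\text{as }x\to p.\tag{1.3}$$

For $N=2$, $I$ is the mixed second difference that appears in Antipin [1] and in Assumption A of [18], where it is required to be $O(\|x-p\|)$. Condition (1.3) is a two-sided, vector-valued relative of Tseng's regularity condition [21]. It holds for every differentiable map. It also holds for every map $\Psi(P_1(x_1),\dots,P_N(x_N))$ with $\Psi$ differentiable and $P_i$ Lipschitz, and hence for (1.1). It fails for $|x_1-x_2|$.

For definable data and compact $X$ we prove two results.

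1. *Sufficiency* (Theorem 4.2). Let (1.3) hold on $X$, let $(v,b)$ lie outside a closed null set, and let the starting point be feasible or satisfy the weaker Assumption C below. Solve the subproblems globally, with large penalty and proximal parameters, a small dual step and small random shifts. Then the whole primal-dual sequence converges almost surely and linearly, and its primal limit is a strict local minimizer.
2. *Necessity* (Theorem 5.1). If (1.3) fails at one point, then this conclusion fails on an open set of $(v,b)$ for a problem with linear objective and constraint $\Phi(x)+x_{N+1}=b$, where $x_{N+1}$ is a slack block.

Thus the three hypotheses of [18] listed above are removed and the conclusion is strengthened, at the price of definability, genericity and a condition on the starting point.

Condition (1.3) is pointwise and carries no modulus. For instance, $x_1x_2^4/(x_1^2+x_2^4)$, extended by zero, is locally Lipschitz and satisfies (1.3), although its first partial derivative is discontinuous. The usual bound of the KKT residual by the step length is therefore unavailable. We replace it by two facts. The active manifold at a generic KKT point is a product of manifolds in the blocks, and each nearby sweep multiplies the distance to this manifold by an arbitrarily small factor.

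Several tools are borrowed. The genericity argument follows Drusvyatskiy, Ioffe and Lewis [7] and Ioffe [12]. Linear growth away from an identifiable set is taken from Lewis and Tian [14]. Small dual steps were used in [10,24]. The idea of bounding the width of the set of perturbations that fail to escape a saddle is due to Jin et al. [13].

Section 2 states the method and the assumptions. Section 3 describes the geometry of a generic problem, and Sect. 4 proves convergence. Section 5 proves necessity and returns to the placement model. Section 6 concludes.

## 2 The proposed method

Put $\theta(x)=\sum_i\theta_i(x_i)$, $f=\theta-\langle v,\cdot\rangle$ and $c=\Phi-b$. The Lagrangian and the augmented Lagrangian are

$$\ell_\lambda(x)=f(x)+\langle\lambda,c(x)\rangle,\qquad L_\rho(x,\lambda)=\ell_\lambda(x)+\frac\rho2\|c(x)\|^2.\tag{2.1}$$

Fix $\rho,r>0$, $\alpha\in(0,1]$, $\sigma\ge0$ and $q\in(0,1)$. Let $\zeta^k=\sigma q^k\xi^k$, where the $\xi^k$ are independent and uniform on the unit ball of $R^n$. From $z^k=(x^k,\lambda^k)$, compute

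$$x_i^{k+1}\in\operatorname*{Argmin}_{u\in X_i}\Big\{L_\rho(x^{k+1}_{<i},u,x^k_{>i},\lambda^k)+\frac r2\|u-x_i^k-\zeta_i^k\|^2\Big\},\quad i=1,\dots,N,\tag{2.2a}$$

$$\lambda^{k+1}=\lambda^k+\alpha\rho\,c(x^{k+1}).\tag{2.2b}$$

Ties are broken by any measurable rule that does not use future shifts. For $N=2$ and $\sigma=0$, this is the scheme of [18] with constant parameters.

For a locally Lipschitz function $h$, let $\hat\partial_Xh$ and $\partial_Xh$ be the regular and limiting subdifferentials of $h$ plus the indicator of $X$ [19]. The *slope* of $h$ at $x\in X$ is

$$|\nabla h|(x)=\limsup_{X\ni x'\to x}\frac{\max\{h(x)-h(x'),0\}}{\|x-x'\|},$$

with value zero at isolated points. It vanishes exactly when $0\in\hat\partial_Xh(x)$. Adding a function to $h$ changes the slope by at most the Lipschitz constant of that function. Moreover,

$$\operatorname{dist}(0,\partial_Xh(x))\le|\nabla h|(x)\le\operatorname{dist}(0,\hat\partial_Xh(x)).\tag{2.3}$$

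The first inequality follows from the sum rule, because $x$ locally minimizes $h+t\|\cdot-x\|$ on $X$ for every $t>|\nabla h|(x)$. The second follows from the definitions.

We write $s(x,\lambda)=|\nabla\ell_\lambda|(x)$. Two identities will be used repeatedly:

$$L_\rho(x',\lambda)-L_\rho(x,\lambda)=\ell_{\hat\lambda}(x')-\ell_{\hat\lambda}(x)+\frac\rho2\|c(x')-c(x)\|^2,\qquad\hat\lambda=\lambda+\rho c(x),\tag{2.4}$$

$$\ell_\lambda(x)-\ell_\lambda(p)=\sum_i\big(\ell_\lambda(p[x_i])-\ell_\lambda(p)\big)+\langle\lambda,I(p,x)\rangle.\tag{2.5}$$

"Definable" refers to a fixed o-minimal structure on the real field [6]; the reader may take it to mean semialgebraic. Our assumptions are as follows.

**A.** The sets $X_i$ are nonempty, compact and definable. The maps $\theta_i$ and $\Phi$ are locally Lipschitz and definable.

**B.** The map $\Phi$ is first-order separable at every point of $X$.

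**C.** The starting point $x^0$ lies in $X$, and no $x\in X$ with $0<\|c(x)\|\le\|c(x^0)\|$ satisfies $0\in\partial_X\|c\|(x)$.

Assumption C holds for every feasible $x^0$. It holds for every $x^0\in X$ if the violation $\|c\|$ has no infeasible stationary point.

## 3 Preliminaries

We call $(x,\lambda)\in X\times R^m$ a *KKT pair* if

$$c(x)=0,\qquad s(x,\lambda)=0.\tag{3.1}$$

This condition involves all blocks jointly. It implies the blockwise conditions, and it excludes first-order decrease of $f$ along feasible curves. The set of KKT pairs is denoted by $\mathcal Z$.

A *sweep* is a tuple $(x,\lambda,\zeta,x^+)$ with $x\in X$ in which each $x_i^+$ minimizes

$$\varphi_i(u)=L_\rho(x^+_{<i},u,x_{>i},\lambda)+\frac r2\|u-x_i-\zeta_i\|^2$$

over $X_i$. Its *decrease* is $D=L_\rho(x,\lambda)-L_\rho(x^+,\lambda)+r\|\zeta\|^2$. Telescoping gives

$$D=\sum_i\big(\varphi_i(x_i)-\varphi_i(x_i^+)\big)+\frac r2\|x^+-x-\zeta\|^2+\frac r2\|\zeta\|^2.\tag{3.2}$$

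All terms are nonnegative. Hence $D\ge\frac r2\|\zeta\|^2$ and $D\ge\frac r4\|x^+-x\|^2$.

**Lemma 3.1** *Suppose A and B hold. If $D\to0$ and $(x,\lambda)\to(\bar x,\bar\lambda)$ along a sequence of sweeps, then $\zeta\to0$, $x^+\to\bar x$ and $s(\bar x,\bar\lambda+\rho c(\bar x))=0$.*

*Proof* The first two claims follow from (3.2). By continuity, $\bar x_i$ minimizes $L_\rho(\bar x[u],\bar\lambda)+\frac r2\|u-\bar x_i\|^2$ over $u\in X_i$. With $\hat\lambda=\bar\lambda+\rho c(\bar x)$, identity (2.4) gives

$$\ell_{\hat\lambda}(\bar x[u])-\ell_{\hat\lambda}(\bar x)\ge-O(\|u-\bar x_i\|^2).$$

Sum over the blocks and use (2.5) and B. □

This is the classical argument of [21], and it does not use definability. It already shows that accumulation points are KKT pairs if, as in [18], the multipliers are bounded and $\sum_k\|c(x^k)\|^2<\infty$. To remove these hypotheses we need the structure of a generic problem.

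We use the following standard facts about definable sets and maps [6,12].

- A definable set splits into finitely many definable $C^2$ manifolds on which given definable maps are $C^2$. A closed definable set has a definable Whitney stratification.
- Definable maps do not increase dimension, and $\dim(\operatorname{cl}S\setminus S)<\dim S$ for $S\ne\emptyset$.
- A definable subset of a definable manifold with empty relative interior has smaller dimension.
- The critical values of a definable $C^1$ map into $R^d$ form a set of dimension less than $d$.

**Theorem 3.1** *Suppose A and B hold. There is a closed definable set $\mathcal N\subset R^n\times R^m$ of dimension less than $n+m$ such that, for each $(v,b)\notin\mathcal N$, there are $\delta,\kappa>0$ with the following properties.*

*(a) $\|\lambda\|\le\kappa\,|\nabla\langle\lambda,\Phi\rangle|(x)$ for all $\lambda\in R^m$ and all $x\in X$ with $\|c(x)\|\le\delta$.*

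*(b) The set $\mathcal Z$ is finite, and distinct pairs have distinct values of $f$. For each $z^*=(x^*,\lambda^*)\in\mathcal Z$ there is a $C^2$ manifold $M\subset X$ through $x^*$ on which $f$ and $c$ are $C^2$. Parametrize $M$ near $x^*$ by $\psi(y)=x^*+y+G(y)$, where $y\in T:=T_{x^*}M$ and $G(y)\in T^\perp$. Put $H=\nabla^2(\ell_{\lambda^*}\circ\psi)(0)$ and $J=(c\circ\psi)'(0)$. Then*

$$\mathcal K=\begin{pmatrix}H&J^T\\J&0\end{pmatrix}\quad\text{is invertible, and}\quad 2\|\mathcal K^{-1}\|\le\kappa.$$

*(c) If $x\in X$ and $t:=s(x,\lambda)+\|c(x)\|\le\delta$, then $\|(x,\lambda)-z^*\|\le\kappa t$ for some $z^*\in\mathcal Z$, and $x$ lies on the manifold of $z^*$.*

*(d) For each $z^*\in\mathcal Z$, $I(p,x)=o(\|x-p\|)$ as $p\in M$ and $x\in X$ both tend to $x^*$.*

*Proof* *Step 1.* Take a Whitney stratification of the graph of $\Phi|_X$. Suppose that (a) fails at $b$ for all $\delta,\kappa$. By compactness and (2.3), there are a unit vector $\bar\lambda$, points $x^l\to\bar x$ with $\Phi(\bar x)=b$, and vectors $u^l\in\hat\partial_X\langle\bar\lambda,\Phi\rangle(x^l)$ with $u^l\to0$.

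The vector $(u^l,-\bar\lambda)$ is a regular normal to the graph at $(x^l,\Phi(x^l))$, so it is normal to the stratum through that point. By Whitney's condition (a), $(0,-\bar\lambda)$ is normal to the stratum through $(\bar x,b)$. Thus $b$ is a critical value of the projection of this stratum to $R^m$. Such values form a definable set $S_0$ of dimension less than $m$.

*Step 2.* Split $X$ into finitely many definable $C^2$ manifolds $M$ on which $\theta$ and $\Phi$ are $C^2$. Let $M^\circ$ be the definable set of points of $M$ at which the uniform estimate in (d) holds. For fixed $\varepsilon>0$, the sets

$$\{p\in M:\ \|I(p,x)\|\le\varepsilon\|x-p\|\text{ for all }x\in X\text{ with }\|x-p\|<1/l\},\qquad l=1,2,\dots,$$

are closed in $M$, and they cover $M$ by B. By Baire's theorem, the union of their interiors is open and dense in $M$. The intersection of these unions over $\varepsilon=1,\frac12,\frac13,\dots$ is dense and lies in $M^\circ$. Hence $\dim(M\setminus M^\circ)<\dim M$.

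*Step 3.* Let

$$\Gamma=\{(x,\lambda,u):x\in X,\ u\in\hat\partial_X(\theta+\langle\lambda,\Phi\rangle)(x)\},\qquad\pi(x,\lambda,u)=(u,\Phi(x)).$$

Let $\Gamma_M$ be the part of $\Gamma$ with $x\in M$. It lies in the set $Z_M$ of triples for which $x\in M$ is a critical point of $(\theta+\langle\lambda,\Phi\rangle-\langle u,\cdot\rangle)|_M$. This set is a definable $C^1$ manifold of dimension $n+m$. Therefore

$$\mathcal B=\bigcup_M\Big(\operatorname{cl}(\operatorname{cl}\Gamma_M\setminus\Gamma_M)\cup\{(x,\lambda,u)\in Z_M:x\notin M^\circ\}\Big)$$

has dimension less than $n+m$. Let $\mathcal N_0$ be the closure of the union of $\pi(\mathcal B)$, $R^n\times S_0$, and the critical values of all the maps $\pi|_{Z_M}$. Then $\dim\mathcal N_0<n+m$.

Fix $(v,b)\notin\mathcal N_0$ and $w^*=(x^*,\lambda^*,v)\in\operatorname{cl}\Gamma$ with $\Phi(x^*)=b$. Let $M$ contain $x^*$. Since $w^*\notin\mathcal B$, we have $x^*\in M^\circ$, and $\operatorname{cl}\Gamma$ coincides with $\Gamma_M$ near $w^*$. So the points $w^*$ correspond exactly to the KKT pairs, and (d) holds. Also, $\pi|_{Z_M}$ is a local diffeomorphism at $w^*$.

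By (a) and (2.3), $\|\lambda\|\le\kappa(\|u\|+\operatorname{Lip}\theta)$ on the part of $\Gamma$ where $\|c(x)\|\le\delta$. Hence the preimage in $\operatorname{cl}\Gamma$ of a small closed ball around $(v,b)$ is compact. It follows that there are finitely many points $w^*$. It also follows, after increasing $\kappa$, that every $w\in\operatorname{cl}\Gamma$ with $\pi(w)$ near $(v,b)$ satisfies

$$w\in\Gamma_M,\qquad\|w-w^*\|\le\kappa\|\pi(w)-(v,b)\|$$

for one of them. Given $(x,\lambda)$, (2.3) provides $u$ with $(x,\lambda,u)\in\operatorname{cl}\Gamma$ and $\|u-v\|\le s(x,\lambda)$. This proves (c), after decreasing $\delta$.

In the chart $\psi$, the tangent space of $Z_M$ at $w^*$ is given by $H\dot y+J^T\dot\lambda=\Pi_T\dot u$, where $\Pi_T$ is the orthogonal projection onto $T$. The derivative of $\pi$ maps such a vector to $(\dot u,J\dot y)$. Since this derivative is injective, $\mathcal K$ is invertible. In particular $J^T$ is injective, so distinct KKT pairs have distinct points $x^*$.

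*Step 4.* For $(v',b')$ near $(v,b)$, all KKT pairs lie on the finitely many $C^1$ branches $(\pi|_{Z_M})^{-1}(v',b')$. Along a branch, stationarity shows that the value $\theta(x)-\langle v',x\rangle$ has gradient $-x$ with respect to $v'$. So two branches have equal values only on a hypersurface. The parameters outside $\mathcal N_0$ for which two KKT values coincide thus form a definable null set. Adding its closure to $\mathcal N_0$ gives $\mathcal N$. □

From now until the end of Sect. 4, we assume A, B and C and fix $(v,b)\notin\mathcal N$. We decrease $\delta$ so that distinct points $x^*$ are more than $2\kappa\delta$ apart.

**Lemma 3.2** *There is $R>\|c(x^0)\|$ with the following property. For each $\Lambda>0$ there is $K$ such that, for all large $\rho$, the conditions*

$$x\in X,\quad\|c(x)\|\le R,\quad\|\lambda\|\le\Lambda,\quad s(x,\lambda+\rho c(x))=0$$

*imply that, for some $z^*\in\mathcal Z$,*

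$$\|(x,\lambda+\rho c(x))-z^*\|\le\kappa\|c(x)\|,\qquad|L_\rho(x,\lambda)-f(x^*)|\le K/\rho.$$

*In particular, $\mathcal Z\neq\emptyset$.*

*Proof* By C, (2.3) and closedness of the limiting subdifferential, there are $R>\|c(x^0)\|$ and $\delta'>0$ such that $\|c\|$ has slope at least $\delta'$ wherever $\delta\le\|c\|\le R$.

The hypotheses show that the slope of $\langle\rho c(x),\Phi(\cdot)\rangle$ at $x$ is at most $K_1=\operatorname{Lip}f+\Lambda\operatorname{Lip}\Phi$. If $\|c(x)\|\ge\delta$, this slope is at least $\rho\delta\delta'$, which is impossible for large $\rho$. Hence $\|c(x)\|<\delta$, and Theorem 3.1(a) gives $\|c(x)\|\le\kappa K_1/\rho$. Theorem 3.1(c) now gives both estimates.

Finally, a global minimizer of $L_\rho(\cdot,0)$ on $X$ satisfies the hypotheses for large $\rho$. □

We next study one pair $z^*\in\mathcal Z$. Put $\ell=\ell_{\lambda^*}$ and $y(x)=\Pi_T(x-x^*)$. For $x$ near $x^*$, put

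$$Px=\psi(y(x)),\qquad\nu_i(x)=\|x_i-(Px)_i\|,\qquad\nu(x)=\sum_i\nu_i(x).$$

Call $z^*$ *minimizing* if $H$ is positive definite on $\ker J$, and a *saddle* otherwise. Since $\mathcal K$ is invertible, $H$ is nondegenerate on $\ker J$. At a saddle there is therefore $d\in\ker J$ with $\langle d,Hd\rangle<0$.

**Lemma 3.3** *There is $\mu>0$ such that the following hold.*

*(i) $\ell(x)\ge\ell(Px)+\mu\|x-Px\|$ for all $x\in X$ near $x^*$.*

*(ii) $T=T_1\times\dots\times T_N$, and $\psi(y)=(\psi_1(y_1),\dots,\psi_N(y_N))$ near $0$. Thus $(Px)_i=P_ix_i\in X_i$ depends only on $x_i$.*

*(iii) For every $\varepsilon>0$, all $x\in X$ sufficiently near $x^*$ and all $i$,*

$$\ell(x)-\ell(x[P_ix_i])\ge\mu\nu_i(x)-\varepsilon\nu(x).$$

*(iv) If $z^*$ is minimizing, there are $\rho_0,\mu_0>0$ such that $H+\rho_0J^TJ\succ0$ and*

$$L_{\rho_0}(x,\lambda^*)\ge f(x^*)+\mu_0\|x-x^*\|^2\quad\text{for all }x\in X\text{ near }x^*.\tag{3.3}$$

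*In particular, $x^*$ is then a strict local minimizer of (1.2).*

*Proof* (i) Choose a closed ball $U$ around $x^*$ such that $\|c\|\le\delta/2$ and $\ell\ge\ell(x^*)-\frac\delta4\|\cdot-x^*\|$ on $X\cap U$. Let $x'$ minimize $\ell+\frac\delta2\|\cdot-x\|$ over $X\cap U$. Comparison with $x^*$ gives $\|x'-x^*\|\le4\|x-x^*\|$. For $x$ near $x^*$, the point $x'$ is thus interior to $U$, and $s(x',\lambda^*)\le\delta/2$. By Theorem 3.1(c), $x'\in M$.

Since $Px'=x'$ and $\nabla(\ell\circ\psi)(0)=0$, for $x$ near $x^*$ we have

$$\|x-Px\|\le3\|x-x'\|,\qquad|\ell(Px)-\ell(x')|\le\tfrac\delta4\|x-x'\|.$$

Together with $\ell(x)\ge\ell(x')+\frac\delta2\|x-x'\|$, this proves (i) with $\mu=\delta/12$.

(ii) Fix $p\in M$ near $x^*$. Put $a=\nabla(\ell\circ\psi)(y(p))\in T$ and $\ell^a=\ell-\langle a,\cdot\rangle$. Then $p$ is a critical point of $\ell^a|_M$. Since $x-Px\perp T$, (i) also holds for $\ell^a$. Hence

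$$\ell^a(x)-\ell^a(p)\ge\mu\operatorname{dist}(x,M)-o(\|x-p\|),\qquad x\in X.$$

Let $p(t)$ be a $C^1$ curve in $M$ with $p(0)=p$ and $p'(0)=d$. Identity (2.5) holds for $\ell^a$, so B gives

$$o(t)=\ell^a(p(t))-\ell^a(p)\ge\mu\sum_i\operatorname{dist}(p[p_i(t)],M)-o(t).$$

Thus each block component $(0,\dots,d_i,\dots,0)$ of a tangent vector at $p$ is again tangent at $p$.

At $p=x^*$ this shows that $T$ is a product, and hence so is $T^\perp$. Now let $e\in T$ be supported on block $i$, and let $j\ne i$. The $j$th block component of $e+G'(y)e$ is tangent to $M$ at $\psi(y)$ and lies in $T^\perp$. It must vanish, because $M$ is a graph over $T$. So $G_j$ depends only on $y_j$.

(iii) Put $p=Px$ and $x'=x[p_i]$. Subtracting (2.5) for $x'$ from (2.5) for $x$ gives

$$\ell(x)-\ell(x')=\ell(p[x_i])-\ell(p)+\langle\lambda^*,I(p,x)-I(p,x')\rangle.$$

By (ii), $P(p[x_i])=p$. Now apply (i) and Theorem 3.1(d).

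(iv) Finsler's lemma gives $\rho_0$ with $H+\rho_0J^TJ\succ0$, so $L_{\rho_0}(\cdot,\lambda^*)$ grows quadratically on $M$. Near $x^*$, the Lipschitz constant of $\frac{\rho_0}2\|c\|^2$ is at most $\mu/2$. Hence (i) gives $L_{\rho_0}(x,\lambda^*)\ge L_{\rho_0}(Px,\lambda^*)+\frac\mu2\|x-Px\|$, and (3.3) follows. □

## 4 Convergence analysis

Fix $\lambda^0$ and put

$$\beta=\max_{\mathcal Z}\|\lambda^*\|,\qquad\Lambda=\|\lambda^0\|+|\mathcal Z|(2\beta+1).$$

Let $g\in(0,1]$ be a lower bound for the gaps between the values $f(x^*)$.

Throughout, $\rho,r\ge\bar\rho$. The threshold $\bar\rho$ depends only on the problem and on $(x^0,\lambda^0)$, and it will be increased finitely many times. To begin with, it exceeds $3\kappa$ and all the numbers $\|H\|$ and $2\rho_0$, and Lemma 3.2 holds with $K/\rho<g/3$ for $\rho\ge\bar\rho$.

Constants denoted by $C$ may depend on the parameters, but never on the iteration index or the realization. Lemmas 4.1 and 4.2 concern single sweeps, so their constants do not depend on $\alpha$, $\sigma$ or $q$.

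Near $z^*\in\mathcal Z$ we compare a sweep with a smooth sweep on $M$. Put $\tilde L(y,\lambda)=L_\rho(\psi(y),\lambda)$ and $Q=H+\rho J^TJ$. For $i=1,\dots,N$, let $Y_i$ minimize

$$u\mapsto\tilde L(Y_{<i},u,y_{>i},\lambda)+\frac r2\|\psi_i(u)-\psi_i(y_i)-\zeta_i\|^2\tag{4.1}$$

over a small fixed ball in $T_i$. At $(y,\lambda,\zeta)=(0,\lambda^*,0)$, the gradient at $u=0$ vanishes and the Hessian is $Q_{ii}+r\,\mathrm{Id}\succ0$. So these functions are uniformly strongly convex for nearby data. By the implicit function theorem, $Y=Y(y,\lambda,\zeta)$ is $C^1$ near $(0,\lambda^*,0)$.

**Lemma 4.1** *There is $C$ such that, for every $\varepsilon\in(0,1)$, all sweeps sufficiently near $(x^*,\lambda^*,0,x^*)$ satisfy*

$$\nu(x^+)\le\varepsilon\nu(x),\qquad\nu(x)\le\frac4\mu D,\qquad\|y(x^+)-Y(y(x),\lambda,\zeta)\|\le C\sqrt{\nu(x)}.\tag{4.2}$$

*Proof* Put $S=\nu(x)+\nu(x^+)$, and fix $\varepsilon'>0$. In a small neighborhood, the sum of $L_\rho(\cdot,\lambda)-\ell$ and the proximal term has Lipschitz constant at most $\mu/2$. Lemma 3.3(iii) then gives

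$$\varphi_i(u)-\varphi_i(P_iu)\ge\frac\mu2\|u-P_iu\|-\varepsilon'S\qquad\text{for }u\in\{x_i,x_i^+\}.$$

For $u=x_i^+$ the left side is nonpositive, so $\nu(x^+)\le2N\varepsilon'S/\mu$. For $u=x_i$ it is at most $\varphi_i(x_i)-\varphi_i(x_i^+)$, so (3.2) gives $D\ge\frac\mu2\nu(x)-N\varepsilon'S$. Taking $\varepsilon'$ small proves the first two estimates.

Write $y=y(x)$ and $y^+=y(x^+)$. Let $\hat\varphi_i$ be the function (4.1) with $y^+_{<i}$ in place of $Y_{<i}$, and let $\hat y_i$ be its minimizer. Lipschitz continuity and the global optimality of $x_i^+$ give

$$\hat\varphi_i(y_i^+)\le\varphi_i(x_i^+)+CS\le\varphi_i(\psi_i(\hat y_i))+CS\le\hat\varphi_i(\hat y_i)+2CS.$$

By strong convexity, $\|y_i^+-\hat y_i\|\le C\sqrt S$. Also $\|\hat y_i-Y_i\|\le C\|y^+_{<i}-Y_{<i}\|$. Since $S\le2\nu(x)$, induction on $i$ proves the third estimate. □

We say that a sweep has *label* $z^*\in\mathcal Z$ if $|L_\rho(x^+,\lambda)-f(x^*)|<g/3$. A sweep has at most one label.

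**Lemma 4.2** *There is $C_1$ with the following property. Let $z^*\in\mathcal Z$. If a sweep with $\|\lambda\|\le\Lambda$ and $\|c(x^+)\|\le R$ has label $z^*$ or has no label, then*

$$\|\lambda+\rho c(x^+)-\lambda^*\|^2\le C_1D+\frac{\rho^2}4\|c(x^+)\|^2.\tag{4.3}$$

*Proof* Otherwise there are a fixed $z^*$ and a sequence of such sweeps violating (4.3) with $C_1\to\infty$. The left side is bounded, so $D\to0$. Pass to a subsequence with $(x,\lambda)\to(\bar x,\bar\lambda)$.

By Lemma 3.1, Lemma 3.2 applies to $(\bar x,\bar\lambda)$. The pair that it provides is eventually the label of the sweeps, so it equals $z^*$. Passing to the limit in the violated inequality gives

$$\frac\rho2\|c(\bar x)\|\le\|(\bar x,\bar\lambda+\rho c(\bar x))-z^*\|\le\kappa\|c(\bar x)\|.$$

Thus $c(\bar x)=0$ and $(\bar x,\bar\lambda)=z^*$.

Lemma 4.1 now applies. Write $y=y(x)$ and $Y=Y(y,\lambda,\zeta)$. By (3.2) and (4.2),

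$$\|Y-y\|+\|\zeta\|+\|x^+-\psi(Y)\|\le C\sqrt D.$$

The optimality conditions for (4.1) then give $\|\nabla_y\tilde L(Y,\lambda)\|\le C\sqrt D$. This gradient equals $\nabla(\ell_{\lambda'}\circ\psi)(Y)$, where $\lambda'=\lambda+\rho c(\psi(Y))\to\lambda^*$.

The map $(y,\lambda)\mapsto(\nabla(\ell_\lambda\circ\psi)(y),c(\psi(y)))$ vanishes at $(0,\lambda^*)$ and has derivative $\mathcal K$ there. Hence eventually $\|\lambda'-\lambda^*\|\le\kappa\big(C\sqrt D+\|c(\psi(Y))\|\big)$, and therefore

$$\|\lambda+\rho c(x^+)-\lambda^*\|\le C\sqrt D+\kappa\|c(x^+)\|.$$

Since $2\kappa^2\le\rho^2/4$, this gives (4.3) with a fixed constant, a contradiction. □

Let $D_k$ be the decrease of the $k$th sweep. Given $\eta>0$, call the index $k$ *regular at $z^*$* if $\|z^k-z^*\|$, $\|z^{k+1}-z^*\|$ and $\|\zeta^k\|$ are all at most $\eta$. For small $\eta$, consecutive regular indices belong to the same pair.

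**Theorem 4.1** *Suppose A, B and C hold, $(v,b)\notin\mathcal N$ and $\rho,r\ge\bar\rho$. Let $\alpha$ be sufficiently small, depending on $\rho$ and $r$, and let $\sigma\ge0$ satisfy*

$$\frac{r\sigma^2}{1-q^2}\le\frac g6.\tag{4.4}$$

*Then every realization of (2.2) satisfies $\|\lambda^k\|\le\Lambda$ for all $k$ and converges to a KKT pair. For each $\eta>0$, the number of indices that are not regular is at most a constant $N_0$ independent of the realization.*

*Proof* Put $a_l=L_\rho(x^{l+1},\lambda^l)$ and $E_k=\alpha\rho\sum_{l=1}^k\|c(x^l)\|^2$. We show by induction on $k$ that

$$\|\lambda^l\|\le\Lambda\quad(l\le k),\qquad E_k\le g/6.\tag{4.5}$$

This is clear for $k=0$. Assume it for $k$. With $a_{-1}=L_\rho(x^0,\lambda^0)$ and $E_{-1}=0$, we have

$$a_l=a_{l-1}-D_l+r\|\zeta^l\|^2+E_l-E_{l-1}.$$

By (4.4) and (4.5),

$$a_{l'}+\sum_{l<t\le l'}D_t\le a_l+\frac g3,\qquad-1\le l\le l'\le k.\tag{4.6}$$

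The functions $\ell_{\lambda^l}$, $l\le k$, are bounded on $X$ independently of the parameters. Taking $l=-1$ in (4.6) and increasing $\bar\rho$, we obtain

$$\|c(x^{l'+1})\|^2\le\|c(x^0)\|^2+O(1/\rho)\le R^2\quad(l'\le k),\qquad\sum_{t\le k}D_t\le C_0,$$

where $C_0$ is independent of $k$ and $\alpha$.

By (4.6), a sweep cannot have a label of higher value than an earlier sweep. So $\{0,\dots,k\}$ splits into at most $|\mathcal Z|$ intervals, on each of which (4.3) holds with a single $\lambda^*$.

Let $\alpha\le\frac12$ and $\alpha C_0C_1\le1$. Put $\hat\lambda=\lambda^l+\rho c(x^{l+1})$, so that $\lambda^{l+1}=(1-\alpha)\lambda^l+\alpha\hat\lambda$. On such an interval,

$$\begin{aligned}\|\lambda^{l+1}-\lambda^*\|^2&=(1-\alpha)\|\lambda^l-\lambda^*\|^2+\alpha\|\hat\lambda-\lambda^*\|^2-\alpha(1-\alpha)\rho^2\|c(x^{l+1})\|^2\\&\le\|\lambda^l-\lambda^*\|^2+\alpha C_1D_l-\frac{\alpha\rho^2}4\|c(x^{l+1})\|^2.\end{aligned}\tag{4.7}$$

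Summing shows that $\|\lambda^l\|$ grows by at most $2\beta+1$ over each interval. Hence $\|\lambda^{k+1}\|\le\Lambda$. The same sums give

$$E_{k+1}\le\frac{4|\mathcal Z|\big((\Lambda+\beta)^2+1\big)}\rho\le\frac g6$$

for large $\bar\rho$. This completes the induction.

Consequently $\sum_k\big(D_k+\|c(x^{k+1})\|^2\big)\le C$ for every realization. By Lemma 3.1 and compactness, for each $\eta>0$ there is $\eta_1>0$ such that $k$ is regular whenever $D_k+\|c(x^{k+1})\|^2\le\eta_1$. So at most $C/\eta_1$ indices are not regular. Since $\eta$ is arbitrary and $\mathcal Z$ is finite, $z^k$ converges to an element of $\mathcal Z$. □

It remains to exclude saddles and to obtain the rate. In the coordinates $w=(y,u)$, where $u=\lambda-\lambda^*$, the smooth iteration near $z^*$ is

$$F(w,\zeta)=\big(Y,\ u+\alpha\rho\,c(\psi(Y))\big),\qquad F(0,0)=0.$$

Define the quadratic forms

$$V_0(y,u)=\frac12\langle y,Qy\rangle+\langle u,Jy\rangle,\qquad V(y,u)=V_0(y,u)+\frac8\rho\|u\|^2.$$

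**Lemma 4.3** *For sufficiently small $\alpha$, there are $\gamma,C>0$ and a compact convex neighborhood $W$ of $(0,0)$ such that, for all $(w,\zeta),(w',\zeta')\in W$ and all $e$,*

$$V\big(F(w,\zeta)-F(w',\zeta')+e\big)\le V(w-w')-\gamma\|w-w'\|^2+C\big(\|\zeta-\zeta'\|^2+\|e\|^2\big).\tag{4.8}$$

*If $z^*$ is minimizing, then $V$ is positive definite. If $z^*$ is a saddle, there is a unit vector $\bar\xi\in R^n$ such that, whenever $(w,\zeta)$ and $(w,\zeta+t\bar\xi)$ lie in $W$,*

$$V\big(F(w,\zeta+t\bar\xi)-F(w,\zeta)+e\big)\le-\gamma t^2+C\|e\|^2.\tag{4.9}$$

*Proof* The derivative of $F$ at the origin maps $(y,u,\zeta)$ to the unique solution $(y^+,u^+)$ of

$$\sum_{j\le i}Q_{ij}y_j^++\sum_{j>i}Q_{ij}y_j+J_i^Tu+r(y_i^+-y_i-\Pi_{T_i}\zeta_i)=0,\qquad u^+=u+\alpha\rho Jy^+.\tag{4.10}$$

Let $\zeta=0$, $\Delta=y^+-y$ and $\hat u=u+\rho Jy^+$. Then (4.10) is a proximal sweep for $V_0$, so $V_0(y^+,u)\le V_0(y,u)-\frac r2\|\Delta\|^2$. It also shows that $Hy^++J^T\hat u=O(\|\Delta\|)$. Since $\mathcal K$ is invertible,

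$$\|y^+\|^2+\|\hat u\|^2\le C_2\|\Delta\|^2+\frac{\rho^2}4\|Jy^+\|^2,\tag{4.11}$$

with $C_2$ independent of $\alpha$. The computation in (4.7) gives

$$\|u^+\|^2\le\|u\|^2+\alpha C_2\|\Delta\|^2-\frac{\alpha\rho^2}4\|Jy^+\|^2.$$

The dual step raises $V_0$ by $\alpha\rho\|Jy^+\|^2$. Hence, if $8\alpha C_2/\rho\le r/4$,

$$V(y^+,u^+)\le V(y,u)-\frac r4\|\Delta\|^2-\alpha\rho\|Jy^+\|^2.$$

By (4.11), the last two terms vanish together only if $(y,u)=0$. Their sum is therefore at most $-2\gamma\|(y,u)\|^2$ for some $\gamma>0$. Since $F$ is $C^1$, (4.8) follows on a small $W$ from the mean value inequality and Young's inequality.

Next,

$$V(y,u)\ge\tfrac12\big\langle y,(H+\tfrac\rho2J^TJ)y\big\rangle+\tfrac7\rho\|u\|^2.$$

This is positive definite at a minimizing pair, because $\rho\ge2\rho_0$.

At a saddle, take $d\in\ker J$ with $\langle d,Hd\rangle<0$, and define $\bar\zeta\in T$ by $r\bar\zeta_i=\sum_{j\le i}Q_{ij}d_j+rd_i$. Then (4.10) maps $(0,0,\bar\zeta)$ to $(d,0)$, so $\bar\zeta\ne0$. Moreover, $V(d,0)=\frac12\langle d,Hd\rangle<0$. Taking $\bar\xi=\bar\zeta/\|\bar\zeta\|$ and decreasing $W$ and $\gamma$ proves (4.9). □

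We can now prove the main result.

**Theorem 4.2** *Suppose A and B hold. Let $(v,b)$ lie outside the closed null set $\mathcal N$, let $x^0$ satisfy C, and let $\lambda^0\in R^m$ and $q\in(0,1)$. There is $\bar\rho$ such that, for all $\rho,r\ge\bar\rho$, there are $\bar\alpha,\bar\sigma>0$ with the following property.*

*For $\alpha\in(0,\bar\alpha]$ and $\sigma\in(0,\bar\sigma]$, the sequence generated by (2.2) converges to a KKT pair $z^\infty=(x^\infty,\lambda^\infty)$. Almost surely, $x^\infty$ is a strict local minimizer of (1.2) with quadratic growth. Moreover, there are $C>0$ and $\omega\in(0,1)$ such that, for every integer $a\ge1$, with probability at least $1-Cq^a$,*

$$\|z^k-z^\infty\|\le C\omega^k\qquad\text{for all }k\ge Ca.\tag{4.12}$$

*Proof* Choose $\bar\alpha$ as in Theorem 4.1 and Lemma 4.3, and $\bar\sigma$ by (4.4). Choose $\eta$ so small that, at every regular index, Lemma 4.1 holds with $\varepsilon=q^6$ and $(w^k,\zeta^k)\in W$, where $w^k=(y(x^k),\lambda^k-\lambda^*)$. If $a,\dots,k$ are all regular at $z^*$, then (4.2) gives

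$$w^{k+1}=F(w^k,\zeta^k)+e^k,\qquad\|e^k\|\le C_3q^{3(k-a)},\tag{4.13}$$

and $\nu(x^{k+1})\le Cq^{6(k+1-a)}$. Fix $\gamma'\in(0,1)$ with $\gamma'|V(w)|\le\gamma\|w\|^2$ for all $w$ and all pairs in $\mathcal Z$. Fix an integer $\tau>3$ with $(1+\gamma')^{-(\tau-3)}\le q^6$.

*Step 1: a long stay near a saddle is unlikely.* Let $z^*$ be a saddle. We claim that

$$\Pr\{\text{every }k\in[a,\tau a)\text{ is regular at }z^*\}\le Cq^a.\tag{4.14}$$

Fix $w^{2a}$ and the shifts $\zeta^k$ with $k>2a$. Let $\mathcal S$ be the set of values of $\zeta^{2a}$ for which *some* sequence starting at $w^{2a}$ satisfies (4.13) and $(w^k,\zeta^k)\in W$ for $2a\le k<\tau a$.

Take two points of $\mathcal S$ that differ by $t\bar\xi$, with corresponding sequences $w^k$ and $\tilde w^k$. Put $U_k=-V(w^k-\tilde w^k)$. By (4.9) and (4.8),

$$U_{2a+1}\ge\gamma t^2-Cq^{6a},\qquad U_{k+1}\ge(1+\gamma')U_k-Cq^{6(k-a)}\quad(2a<k<\tau a).$$

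It follows that

$$(1+\gamma')^{-(\tau a-2a-1)}U_{\tau a}\ge\gamma t^2-Cq^{6a}.$$

Since $U_{\tau a}$ is bounded, the choice of $\tau$ gives $|t|\le Cq^{3a}$. Thus every line parallel to $\bar\xi$ meets $\mathcal S$ in a set of diameter at most $Cq^{3a}$.

The shift $\zeta^{2a}$ is uniform on a ball of radius $\sigma q^{2a}$, and it is independent of the quantities that we fixed. So it falls in $\mathcal S$ with probability at most $Cq^a$. The condition defining $\mathcal S$ is jointly closed in $w^{2a}$ and the shifts, because $W$ is compact. Fubini's theorem therefore gives (4.14).

*Step 2: a long stay near a minimizing pair is permanent.* Let $z^*$ be minimizing, and let $a,\dots,k-1$ be regular at $z^*$. By (4.8) with $(w',\zeta')=0$,

$$V(w^{l+1})\le(1-\gamma')V(w^l)+Cq^{2(l-a)},\qquad a\le l<k.$$

Since $V$ is positive definite and $\nu(x^l)$ decays geometrically, there is $\omega\in(0,1)$ with

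$$\|z^k-z^*\|\le C\omega^{2(k-a)}.\tag{4.15}$$

We must also rule out a jump caused by the global minimization. Suppose that $\|z^k-z^*\|+\|\zeta^k\|\le\eta'$. Then

$$\frac r4\|x^{k+1}-x^k\|^2\le D_k\le f(x^*)-L_\rho(x^{k+1},\lambda^*)+C\eta'.$$

For small $\eta'$, the right side is at most $f(x^*)-\min_X\ell_{\lambda^*}+1$, which does not depend on $\rho$ or $r$. After a last increase of $\bar\rho$, the point $x^{k+1}$ therefore lies in the neighborhood where (3.3) holds. Then $L_\rho(x^{k+1},\lambda^*)\ge f(x^*)$, and so $D_k\le C\eta'$. Hence $k$ is regular at $z^*$ if $\eta'$ is small enough.

By (4.15) and induction, there is $a_0$ with the following property. If $a\ge a_0$ and all of $[a,\tau a)$ is regular at $z^*$, then every later index is regular at $z^*$. In that case $\|z^k-z^*\|\le C\omega^k$ for all $k\ge2a$.

*Step 3.* Let $a\ge a_0$. By Theorem 4.1, one of the intervals $[\tau^la,\tau^{l+1}a)$, $l=0,\dots,N_0$, consists of regular indices. By (4.14), the probability that any of these intervals is spent at a saddle is at most $Cq^a$. Outside this event, Step 2 shows that the limit is a minimizing pair and that $\|z^k-z^\infty\|\le C\omega^k$ for $k\ge\tau^{N_0+1}a$.

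Increasing $C$ covers $a<a_0$ and proves (4.12). Letting $a\to\infty$ shows that the limit is almost surely minimizing. Lemma 3.3(iv) completes the proof. □

For a fixed problem and fixed parameters, the distance to a strict local minimizer thus falls below $\varepsilon$ within $O(\log(1/\varepsilon)+\log(1/\varepsilon'))$ iterations, with probability at least $1-\varepsilon'$. Randomness is used only in Step 1. For $\sigma=0$, Theorem 4.1 still gives convergence of the whole sequence to a KKT pair.

## 5 Sharpness and application to placement

### 5.1 Necessity of the coupling condition

For a given map $\Phi$, consider the problems

$$\min\ \sum_{i=1}^{N+1}\big(\theta_i(x_i)-\langle v_i,x_i\rangle\big)\quad\text{s.t.}\quad\Phi(x_1,\dots,x_N)+x_{N+1}=b,\quad x_i\in X_i.\tag{5.1}$$

The choice $X_{N+1}=\{0\}$ gives (1.2), and a box gives inequality constraints. Each problem (5.1) is an instance of (1.2) with $N+1$ blocks and the same interaction term $I$.

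**Theorem 5.1** *Let $\Phi$ be locally Lipschitz and definable, and suppose that (1.3) fails at $p$. Then there are polytopes $X_i$, linear functions $\theta_i$ and a nonempty open set of parameters $(v,b)$ with the following property. For each such $(v,b)$, there are a feasible point $\bar x$ of (5.1) and a vector $\bar\lambda$ such that:*

*(i) the objective has negative derivative along a feasible Lipschitz curve starting at $\bar x$, so $\bar x$ is neither a local minimizer nor part of a KKT pair;*

*(ii) for all $\rho,r>0$, $\alpha\in(0,1]$, $q\in(0,1)$ and all sufficiently small $\sigma\ge0$, every realization of (2.2) started at $(\bar x,\bar\lambda)$ converges to $(\bar x,\bar\lambda)$.*

*Proof* A locally Lipschitz definable map has directional derivatives, and $\Phi(p+h)=\Phi(p)+\Phi'(p;h)+o(\|h\|)$. Write $h^{(i)}=(0,\dots,h_i,\dots,0)$. Since (1.3) fails, there are $h$ and $\tilde\lambda$ with

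$$\Big\langle\tilde\lambda,\ \Phi'(p;h)-\sum_i\Phi'(p;h^{(i)})\Big\rangle=-3N-1.$$

For $i\le N$, let $X_i=\{p_i+th_i:0\le t\le t_0\}$. If $h_i\neq0$, choose a linear $\theta_i$ with $\theta_i(h_i)=3-\langle\tilde\lambda,\Phi'(p;h^{(i)})\rangle$. Otherwise let $\theta_i=0$. Let $X_{N+1}=[-1,1]^m$ and $\theta_{N+1}=-\langle\tilde\lambda,\cdot\rangle$.

For small $t_0$, there is an open neighborhood $U$ of $\tilde\lambda$ such that, for $\lambda\in U$, small $v$, every $u$ and every $i\le N$ with $h_i\ne0$,

$$\ell_\lambda(p+th^{(i)},u)-\ell_\lambda(p,u)\ge t,\qquad0\le t\le t_0.\tag{5.2}$$

For $(v,b)$ near $(0,\Phi(p))$, put $\bar x=(p,b-\Phi(p))$ and $\bar\lambda=\tilde\lambda+v_{N+1}\in U$.

The curve $(p+th,\ b-\Phi(p+th))$ is feasible for small $t\ge0$. When $v=0$, the derivative of the objective along it at $t=0$ is

$$\sum_{i\le N}\theta_i(h_i)+\langle\tilde\lambda,\Phi'(p;h)\rangle\le-1.$$

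It remains negative for small $v$. This proves (i).

Put $d^k=x_{N+1}^k-\bar x_{N+1}$ and $u^k=(\lambda^k-\bar\lambda)/\rho$. Suppose that the first $N$ blocks of $x^k$ equal $p$, that $\lambda^k+\rho d^k\in U$, and that $r\sigma\|h\|<1$. By (2.4) and (5.2), $p_i$ is then the unique solution of the $i$th subproblem for each $i\le N$. With $\chi=r/(\rho+r)$, the remaining updates are

$$d^{k+1}=\chi(d^k+\zeta^k_{N+1})-(1-\chi)u^k,\qquad u^{k+1}=u^k+\alpha d^{k+1},$$

provided that $\bar x_{N+1}+d^{k+1}$ lies in the box.

In each coordinate, this linear system has determinant $\chi\in(0,1)$ and trace $1+\chi-\alpha(1-\chi)\in(0,1+\chi)$. Its spectral radius is therefore less than one. Starting from zero, $(d^k,u^k)$ is $O(\sigma)$ uniformly in $k$ and tends to zero. For small $\sigma$, all the conditions above persist by induction. This proves (ii). □

For $\sigma=0$, the pair $(\bar x,\bar\lambda)$ is a fixed point for all parameter values, so adaptive parameter rules do not help. The pair satisfies the blockwise KKT conditions. The theorem thus also shows that those conditions are too weak when (1.3) fails.

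Theorems 4.2 and 5.1 combine as follows.

**Corollary 5.1** *For a locally Lipschitz definable map $\Phi$, the following are equivalent.*

*(a) $\Phi$ is first-order separable at every point.*

*(b) For all $X_i$ and $\theta_i$ satisfying A, almost every $(v,b)$, every feasible $x^0$ and every $\lambda^0$, the conclusion of Theorem 4.2 holds for (5.1).*

The slack block is used in the proof of necessity. We do not claim that (1.3) is necessary for an individual system of equations.

### 5.2 The placement model

In (1.1), the coordinates range over boxes determined by the die, and all data are Lipschitz and semialgebraic there. So A holds. It also holds for the half-perimeter wire length of nets with more than two cells. The interaction term of the $t$th constraint is

$$\sum_j\big(P_{tj}(x+h)-P_{tj}(x)\big)\big(Q_{tj}(y+l)-Q_{tj}(y)\big)=O(\|h\|\,\|l\|),$$

so B holds as well. Theorem 4.2 therefore applies to the unsmoothed model, for almost every linear perturbation of the wire length and vector of target densities, from any starting point satisfying C.

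If the bin densities sum to a constant, a generic $b$ is infeasible and C cannot hold. In that case one should first delete a redundant equation, or impose upper bounds on the densities through (5.1).

## 6 Concluding remarks

For definable Lipschitz problems on compact sets, first-order separability of the constraints makes the randomly shifted proximal ADMM converge almost surely and linearly to a strict local minimizer. This holds for generic $(v,b)$, suitable fixed parameters and a starting point satisfying C. Boundedness of the multipliers and feasibility of the limit are conclusions of the analysis. Once slack variables are allowed, no weaker condition on the coupling gives the same guarantee.

The result has limitations. The subproblems must be solved globally, and they may be nonconvex. The thresholds and the rate come from compactness arguments, so they are not explicit and not uniform in $(v,b)$. No numerical experiments are reported. A self-adaptive parameter rule that keeps the guarantee of local minimality remains to be found.
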